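\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prb}{P}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\mb}{\mathbf}
\newcommand{\C}{\mathbf C}
\newcommand{\W}{\mathbf W}
\newcommand{\X}{\mathbf X}
\newcommand{\Z}{\mathbf Z}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tod}{\stackrel{D}{\to}}

\title{Largest eigenvalue of correlation matrix of equi-correlated normal
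population: the whole phase transition, for any growth of dimension and
sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\C$ be the sample correlation matrix of $T$ observations from an
$N$-dimensional normal population with equi-correlation coefficient
$\rho\in[0,1)$. Akama proved that $\lambda_1(\C)/N\to\rho$ when $\rho$ is fixed
and $T/N$ has a positive finite limit. We determine all the limiting
distributions of the largest eigenvalue $\lambda_1(\C)$. Here $N$ and $T$ tend to
infinity at unrelated rates, and $\rho$ may depend on them in any way. There is a
phase transition at $\rho\approx(NT)^{-1/2}$. The limit is the Tracy--Widom
distribution below the critical window, its Bloemendal--Vir\'ag deformation
inside the window, and a normal distribution everywhere above it. Uniformly in
$\rho$, an explicit multiple of $\lambda_1(\C)/(1-\lambda_1(\C)/N)$ is
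asymptotically distributed as the largest eigenvalue of a spiked Wishart matrix.
The result in the critical window extends to several eigenvalues of factor models
with unequal specific variances and nonnormal factors. The main tool is a pair of
opposite inequalities for conditional expectations.
\end{abstract}

\section{Introduction}

In a correlation matrix of stock returns, the largest eigenvalue measures how
strongly the stocks move together. Laloux et al.~\cite{laloux} subtracted this
market mode from the total variance and regarded most of the remaining spectrum
as noise. Akama~\cite{akama} explained their rescaling by means of an
equi-correlated normal population. To use the largest eigenvalue for inference,
one also needs its sampling distribution. The common correlation may be strong or
barely detectable, and the number of variables need not be comparable with the
number of observations. We find the distribution in all these situations.

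We begin with notation. The eigenvalues of a symmetric matrix $\mb A$ are
$\lambda_1(\mb A)\ge\lambda_2(\mb A)\ge\cdots$. Both the Euclidean norm and the
spectral norm are written $\norm{\cdot}$, and $\tod$ is convergence in
distribution. For a sample $\bm X_1,\dots,\bm X_T\in\R^N$, let $\C$ be the
$N\times N$ matrix of Pearson correlation coefficients, computed with the sample
means, and let $\mb S=T^{-1}\sum_t\bm X_t\bm X_t^\top$. The matrix
$\bm\Sigma_\rho$ has diagonal entries $1$ and off-diagonal entries
$\rho\in[0,1)$. An \emph{equi-correlated normal population} is a normal
distribution with correlation matrix $\bm\Sigma_\rho$. Its means and its positive
variances are arbitrary. Our starting point is the following.

\begin{proposition}[Akama \cite{akama}]\label{prop:akama}
Consider an equi-correlated normal population with fixed $\rho$, and let
$N,T\to\infty$ with $T/N\to Q\in(0,\infty)$. Then $\lambda_1(\C)/N\to\rho$ almost
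surely. If the population is $\mathrm N_N(\bm0,\bm\Sigma_\rho)$ with $\rho>0$,
then $\lambda_1(\mb S)$ is asymptotically normal.
\end{proposition}

The fluctuation here is that of $\mb S$, not of $\C$, and it is derived from
\cite{mnt}. For decaying $\rho$, Section~4 of \cite{akama} suggests that
$\lambda_1(\mb S)$ undergoes a transition of the type found by Baik, Ben Arous and
P\'ech\'e~\cite{bbp}. For real Wishart matrices the critical laws are due to
Bloemendal and Vir\'ag~\cite{bv1,bv2} and Mo~\cite{mo}. See \cite{bgs} for their
use in inference on weak factors.

Less is known about $\C$. For independent variables and proportional $N$ and $T$,
the Tracy--Widom limit was proved by Bao, Pan and Zhou~\cite{bpz} and by Pillai
and Yin~\cite{py}. In the proportional regime, Morales-Jimenez et al.~\cite{mjmy}
and Yin and Zhou~\cite{yz} proved central limit theorems for spiked eigenvalues
separated from the bulk. Akama and Tian~\cite{at} extended the first assertion of
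Proposition~\ref{prop:akama} to factor models, and noted that the fluctuation of
the unbounded eigenvalue of $\C$ was unavailable even for an equi-correlated
normal population. Jiang, Zhu and Li~\cite{jzl} found the first-order location of
$\lambda_1(\C)$ for independent variables when $N$ grows as a power of $T$. These
works allow nonnormal data. They give no limiting distribution in the critical
window, nor when $T/N$ tends to $0$ or $\infty$.

Throughout the paper, put
\begin{gather*}
n=T-1,\qquad m=\min(N,n),\qquad \nu=(N-1)(n-1),\qquad
\kappa=(N^{-1/2}+n^{-1/2})^{-2/3},\\
h=\frac{N\rho}{1-\rho},\qquad \ell=1+h,\qquad
\theta=h\sqrt{\frac nN}=\frac{\rho\sqrt{Nn}}{1-\rho}.
\end{gather*}
Note that $m/4\le\kappa^3\le m$. We use two centerings and two scales, the second
pair only for $\theta>1$:
\[
\mu_0=(\sqrt N+\sqrt n)^2,\quad \sigma_0=\frac{\sqrt{Nn}}{\kappa^2};\qquad
\mu_1=\ell\Bigl(n+\frac Nh\Bigr),\quad \sigma_1=\ell\sqrt{2n(1-\theta^{-2})}.
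\]
For $w\in(-\infty,\infty]$, let $F_w$ be the distribution of minus the lowest
eigenvalue of the stochastic Airy operator $-d^2/dx^2+x+2B'_x$ on $[0,\infty)$
with boundary condition $\phi'(0)=w\phi(0)$. Here $B$ is a standard Brownian
motion, and $w=\infty$ means $\phi(0)=0$. Each $F_w$ is continuous, and $F_\infty$
is the Tracy--Widom distribution for real symmetric matrices; see
\cite[Section~1, Theorem~1.7]{bv1}.

Unless we say otherwise, limits are taken along an \emph{arbitrary} sequence of
triples $(N,T,\rho)$ with $m\to\infty$ and $0\le\rho<1$.

\begin{theorem}\label{thm:main}
Let $\C$ be formed from an equi-correlated normal population.
\begin{enumerate}
\item[(1)] If $\kappa(1-\theta)\to w\in(-\infty,\infty]$, then
\[
\frac{n\lambda_1(\C)-\mu_0}{\sigma_0}\tod F_w .
\]
\item[(2)] If $\kappa(1-\theta)\to-\infty$, then
\[
\frac{\lambda_1(\C)-\tau}{\varsigma}\tod\mathrm N(0,1),\qquad\text{where}\quad
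\tau=\frac{N\mu_1}{\mu_1+\nu},\quad
\varsigma=\frac{N\nu\sigma_1}{(\mu_1+\nu)^2}.
\]
\end{enumerate}
\end{theorem}

Every sequence has a subsequence covered by (1) or (2). Hence, up to location and
scale, the $F_w$ and the normal distribution are the only nondegenerate limits.
To our knowledge, (1) is new for finite $w$ even when $T/N\to Q$, and it is new
for unrestricted $N,T$ even when $\rho=0$.

The three regimes can be put into one statement by dividing $\lambda_1(\C)$ by
the scale parameter $1-\lambda_1(\C)/N$ of Laloux et al. Define
\[
\Lambda=\frac{\nu\,\lambda_1(\C)}{N-\lambda_1(\C)}.
\]

\begin{corollary}\label{cor}
Let $\C$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(1)] Let $\W$ be an $N\times N$ Wishart matrix with $n$ degrees of freedom
and covariance matrix $\diag(\ell,1,\dots,1)$. As $N,T\to\infty$,
\[
\sup_{0\le\rho<1}\ \sup_{x\in\R}\
\bigl|\Prb(\Lambda\le x)-\Prb(\lambda_1(\W)\le x)\bigr|\to0.
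\]
\item[(2)] If $N\rho\to\infty$ and $\sqrt T\rho\to\infty$, in particular if
$\rho\in(0,1)$ is fixed, then
\[
\frac{\sqrt T}{\sqrt2\,\rho(1-\rho)}
\Bigl(\frac{\lambda_1(\C)-1}{N-1}-\rho\Bigr)\tod\mathrm N(0,1).
\]
\end{enumerate}
\end{corollary}

The second assertion supplies the error distribution for the consistency in
Proposition~\ref{prop:akama}. The estimator appearing there is Kaiser's measure of
average correlation~\cite{kaiser}.

The usual comparison of $\C$ with a covariance matrix bounds the largest relative
error of the $N$ sample variances \cite{elkaroui,at}. That error exceeds the
fluctuations we wish to see. Instead, we show that after scaling, each of the two
matrices is nearly dominated by a conditional expectation of the other. This is
accurate enough when $\sqrt T\rho\to0$, and a perturbation argument covers the
remaining $\rho$. Normality of the noise is essential to this method.

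Section~\ref{sec:factor} states the comparison and an extension to factor models.
The comparison is proved in Section~\ref{sec:comp}. Sections~\ref{sec:main},
\ref{sec:cor} and \ref{sec:pffactor} contain the proofs of Theorem~\ref{thm:main},
of Corollary~\ref{cor} and of the extension.

\section{Factor models in the critical window}\label{sec:factor}

\begin{definition}
Fix $K\ge1$. A \emph{$K$-factor model with normal noise} is an array
\[
x_{it}=c_i+\sqrt{\psi_i}\,(\bm L_i\bm f_t+e_{it})\qquad(1\le i\le N,\ 1\le t\le T).
\]
The numbers $c_i\in\R$, $\psi_i>0$ and the rows $\bm L_i$ of
$\mb L\in\R^{N\times K}$ are deterministic. The $e_{it}$ are independent standard
normal variables, independent of the random vectors
$\bm f_1,\dots,\bm f_T\in\R^K$.
\end{definition}

Divide the $i$-th row of the array by $\sqrt{\psi_i}$. Then multiply on the right
by a $T\times n$ matrix whose columns are orthonormal and orthogonal to
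$[1,\dots,1]^\top$. The result is
\begin{equation}\label{model}
\X=\mb L\mb F+\mb G\in\R^{N\times n},\qquad
\mb F\mb F^\top=\sum_{t=1}^T(\bm f_t-\bar{\bm f})(\bm f_t-\bar{\bm f})^\top,
\end{equation}
where $\mb G$ is a \emph{standard normal matrix} (its entries are independent
$\mathrm N(0,1)$) independent of $\mb F$. Let $\bm x_i^\top$ be the $i$-th row of
$\X$. From now on we use
\begin{equation}\label{CW}
\bm y_i=\bm x_i/\norm{\bm x_i},\qquad \C=[\bm y_i^\top\bm y_j]_{ij},\qquad
\W=\X\X^\top .
\end{equation}
This $\C$ is exactly the sample correlation matrix of the array.

\begin{assumption}\label{ass}
(a) There are a constant $b$ and orthogonal projections $\mb P\in\R^{N\times N}$
of rank $K$ with $\mb P\mb L=\mb L$ and $\max_iP_{ii}\le b/N$.
(b) $\kappa\norm{n^{-1}\mb F\mb F^\top-\mb I}\to0$ in probability.
\end{assumption}

Condition (a) says that the factors are spread over the variables. Condition (b)
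allows serial dependence. By the Marcinkiewicz--Zygmund strong law, it holds for
an i.i.d.\ sequence $\bm f_t$ with covariance $\mb I$ and finite third moments.

\begin{example}\label{ex}
An equi-correlated normal population corresponds to $K=1$,
$\mb L=\sqrt h\,\bm e$ with $\bm e=N^{-1/2}[1,\dots,1]^\top$, and
$\mb F=\bm f^\top$ with $\bm f\sim\mathrm N_n(\bm0,\mb I)$. We may take
$\mb P=\bm e\bm e^\top$ and $b=1$. The columns of $\X$ are independent
$\mathrm N_N(\bm0,\mb I+h\bm e\bm e^\top)$, so the eigenvalues of $\W$ are
distributed as those of the Wishart matrix in Corollary~\ref{cor}.
\end{example}

For $\bm w\in(-\infty,\infty]^K$, let
$\mathcal A_1(\bm w)\ge\mathcal A_2(\bm w)\ge\cdots$ be the negatives of the
eigenvalues of the real $K$-variate stochastic Airy operator of \cite{bv2} with
boundary matrix $\diag(\bm w)$. For $K=1$, $\mathcal A_1(w)$ has distribution
$F_w$. We need only the following property.

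\begin{proposition}[{\cite[Theorem~1.1]{bv1}, \cite[Theorem~1.3]{bv2}}]\label{prop:bv}
Let $\W$ be an $N\times N$ real Wishart matrix with $n$ degrees of freedom, whose
covariance matrix has eigenvalues $1+h_1,\dots,1+h_K,1,\dots,1$. Suppose
$m\to\infty$ and $\kappa(1-h_j\sqrt{n/N})\to w_j\in(-\infty,\infty]$ for $j\le K$.
Then, for each fixed $k$,
$\bigl((\lambda_j(\W)-\mu_0)/\sigma_0\bigr)_{j\le k}\tod(\mathcal A_j(\bm w))_{j\le k}$.
\end{proposition}

\begin{theorem}\label{thm:factor}
Consider a $K$-factor model with normal noise satisfying Assumption~\ref{ass}.
Suppose $m\to\infty$ and
$\kappa\bigl(1-\lambda_j(\mb L^\top\mb L)\sqrt{n/N}\bigr)\to w_j\in(-\infty,\infty]$
for $j\le K$. Then, for each fixed $k$,
\[
\Bigl(\frac{n\lambda_j(\C)-\mu_0}{\sigma_0}\Bigr)_{j\le k}
\tod(\mathcal A_j(\bm w))_{j\le k}.
\]
\end{theorem}

Theorems~\ref{thm:main} and \ref{thm:factor} rest on a nonasymptotic inequality.
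In it, $h\ge0$ is a free parameter. Put
\[
\delta=\frac1{\sqrt{Nn}}+\frac hN,\qquad \epsilon(h)=(N+n+hn)\,\delta .
\]

\begin{theorem}[Comparison]\label{thm:comp}
Let $n\ge8$, $N\ge2K+8$ and $\X=\mb M+\mb G\in\R^{N\times n}$, where $\mb G$ is a
standard normal matrix and $\mb M$ is deterministic with $\norm{\mb M}^2\le hn$.
Suppose $\mb P\mb M=\mb M$ for an orthogonal projection $\mb P$ of rank $K$ with
$\max_iP_{ii}\le b/N$. Define $\C$ and $\W$ by \eqref{CW}, and for $k\le m$ put
\[
\Phi=\sum_{j=1}^k\lambda_j(\W),\qquad \Phi'=n\sum_{j=1}^k\lambda_j(\C).
\]
There is a constant $c$, depending only on $K$ and $b$, such that for all
$z\in\R$ and $R,t>0$,
\[
\Prb\bigl(|\Phi-\Phi'|\ge t,\ |\Phi-z|\le R\bigr)\le
c\,k\,\epsilon(h)\,\frac{R+t}{t^2}.
\]
\end{theorem}

Thus, if $\Phi$ fluctuates on a scale $\sigma$ and $\epsilon(h)=o(\sigma)$, then
$\Phi-\Phi'=o_P(\sigma)$.

For completeness, we note that the almost sure assertion of
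Proposition~\ref{prop:akama} needs no growth condition either.

\begin{proposition}
Fix $\rho$ and let $x_{it}=\sqrt\rho f_t+\sqrt{1-\rho}\,e_{it}$ $(i,t\ge1)$, with
independent standard normal $f_t$ and $e_{it}$. Then
$\sup_{N\ge2}N^{-1}|\lambda_1(\C)-1-(N-1)\rho|\to0$ almost surely as
$T\to\infty$.
\end{proposition}

\begin{proof}
Let $U_N$ be the average of $\sup_{T\ge T_0}(C_{ij}-\rho)^2$ over
$1\le i<j\le N$. For $T\ge T_0$, the Frobenius norm of $\C-\bm\Sigma_\rho$ gives
$N^{-2}|\lambda_1(\C)-\lambda_1(\bm\Sigma_\rho)|^2\le U_N$. The rows of the array
are exchangeable, so $(U_N)_{N\ge2}$ is a reversed martingale, and
$\Prb(\sup_NU_N>t)\le\E U_2/t$ by Doob's inequality. By the strong law of large
numbers and bounded convergence, $\E U_2\to0$ as $T_0\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:comp}}\label{sec:comp}

The letter $c$ denotes constants depending at most on $K$ and $b$. We use the
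standard bounds \cite{ds} for a $p\times q$ standard normal matrix $\mb G$:
\begin{equation}\label{gauss}
\E\norm{\mb G}\le\sqrt p+\sqrt q,\qquad \Var\norm{\mb G}\le1,\qquad
\Prb(\norm{\mb G}>\sqrt p+\sqrt q+t)\le e^{-t^2/2}.
\end{equation}
The $n\times n$ matrices
\[
\mb U=\sum_{i=1}^N\bm x_i\bm x_i^\top,\qquad
\mb V=n\sum_{i=1}^N\bm y_i\bm y_i^\top
\]
have the same nonzero eigenvalues as $\W$ and $n\C$, respectively. We compare
them in the positive semidefinite order $\succeq$.

\subsection{Averaging over the lengths}

Averaging out the moduli of normal variables is a classical device, used for
instance to compare Gaussian and Rademacher sums \cite{lt}. It still works with
nonzero means, provided that we also forget the signs.

\begin{lemma}\label{lem:upper}
Let $\mathcal G$ be the $\sigma$-field generated by the matrices
$\bm y_i\bm y_i^\top$. For all $N$, $n$ and all deterministic $\mb M$,
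$\E[\mb U\mid\mathcal G]\succeq\mb V$.
\end{lemma}

\begin{proof}
The $\bm x_i\sim\mathrm N_n(\bm m_i,\mb I)$ are independent, where $\bm m_i^\top$
is the $i$-th row of $\mb M$. In polar coordinates, the conditional density of
$r=\norm{\bm x_i}$ given $\mathcal G$ is proportional to
$r^{n-1}e^{-r^2/2}\cosh(r\,\bm m_i^\top\bm y_i)$. This is the $\chi_n$ density
times a nondecreasing function of $r$. Two nondecreasing functions of one random
variable have nonnegative covariance, so
$\E[r^2\mid\mathcal G]\ge\E\chi_n^2=n$. Multiply by $\bm y_i\bm y_i^\top$ and sum
over $i$.
\end{proof}

\subsection{Averaging over rotations}

Let $d=N-K\ge N/2$. Choose $\mb O\in\R^{N\times d}$ with orthonormal columns and
$\mb O\mb O^\top=\mb I-\mb P$. Then $\Z=\mb O^\top\X=\mb O^\top\mb G$ is a
standard normal matrix independent of $\mb P\X$. Put $\mb H=\Z^\top\Z$, and let
$\mathcal F$ be generated by $\mb P\X$ and $\mb H$. The matrix
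$\mb U=\X^\top\mb P\X+\mb H$ is $\mathcal F$-measurable.

\begin{lemma}\label{lem:lower}
Under the assumptions of Theorem~\ref{thm:comp}, there is a random variable
$\mathcal E\ge0$ with $\E[\mb V\mid\mathcal F]\succeq\mb U-\mathcal E\mb I$ and
$\E\mathcal E\le c\,\epsilon(h)$.
\end{lemma}

\begin{proof}
(a) \emph{The conditional law of a row.}
Let $\bm p_i^\top$ and $\bm o_i^\top$ be the $i$-th rows of $\mb P\X$ and $\mb O$,
and put $\mb A_i=(1-P_{ii})\mb H/d$. Then
\begin{equation}\label{sumU}
\bm x_i=\bm p_i+\Z^\top\bm o_i,\qquad \norm{\bm o_i}^2=1-P_{ii},\qquad
\sum_i(\bm p_i\bm p_i^\top+\mb A_i)=\mb U .
\end{equation}
Almost surely $\mb H$ has rank $q=\min(d,n)\ge8$. Given $\mathcal F$, the law of
$\Z$ is invariant under left multiplication by orthogonal matrices. So
$\Z^\top\bm o_i$ has the conditional law of $\norm{\bm o_i}\Z^\top\bm\omega$, with
$\bm\omega$ an independent uniform unit vector in $\R^d$. By the singular value
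decomposition, this is the law of $\norm{\bm o_i}\,s\,\mb H^{1/2}\bm\eta$. Here
$\bm\eta$ is uniform on the unit sphere of the range of $\mb H$, and
$s^2\sim\mathrm{Beta}(q/2,(d-q)/2)$ is independent of $\bm\eta$, with $s=1$ if
$q=d$.

A direction is unchanged by scaling. Hence, given $\mathcal F$, the vector
$\bm y_i$ has the law of $\bm\xi/\norm{\bm\xi}$, where
\[
\bm\xi=\zeta\bm p_i+\sqrt q\,\mb A_i^{1/2}\bm\eta,\qquad \zeta=\sqrt{q/d}\big/s .
\]
The moments $\zeta_2=\E\zeta^2$ and $\zeta_4=\E\zeta^4$ satisfy
$\zeta_2=\frac{1-2/d}{1-2/q}$ and $\zeta_4/\zeta_2=\frac{1-4/d}{1-4/q}$. Since
$q=d$ or $q=n<d$,
\begin{equation}\label{zeta}
1\le\zeta_2\le\zeta_4/\zeta_2\le1+8/n\le2 .
\end{equation}

(b) \emph{A lower bound for each row.}
Fix a unit vector $\bm v\in\R^n$. Put $\alpha_i=(\bm v^\top\bm p_i)^2$ and
$\beta_i=\bm v^\top\mb A_i\bm v$, and let $\E'$ denote expectation over
$(\zeta,\bm\eta)$. The second and fourth moments of the uniform distribution on a
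sphere give $\E'(\bm v^\top\bm\xi)^2=\zeta_2\alpha_i+\beta_i$ and
\begin{align*}
\E'\bigl[(\bm v^\top\bm\xi)^2\norm{\bm\xi}^2\bigr]
={}&\zeta_4\alpha_i\norm{\bm p_i}^2
+\zeta_2\bigl(\alpha_i\Tr\mb A_i+\beta_i\norm{\bm p_i}^2
+4\bm v^\top\mb A_i\bm p_i\bm p_i^\top\bm v\bigr)\\
&+\frac q{q+2}\bigl(\beta_i\Tr\mb A_i+2\bm v^\top\mb A_i^2\bm v\bigr).
\end{align*}
Define the nonnegative variables
\[
\Gamma_1=\max_i\Bigl(\bigl(1+\tfrac8n\bigr)\norm{\bm p_i}^2+\Tr\mb A_i-n\Bigr)_+,
\qquad \Gamma_2=\frac1d\Bigl(\norm{\mb H}-\frac{\Tr\mb H}q\Bigr).
\]
The last term of the fourth moment equals
\[
\beta_i\Tr\mb A_i+\frac{2q}{q+2}
\Bigl(\bm v^\top\mb A_i^2\bm v-\beta_i\frac{\Tr\mb A_i}q\Bigr)
\le\beta_i\Tr\mb A_i+2\beta_i\Gamma_2 .
\]
With \eqref{zeta}, this yields
\[
\E'\bigl[(\bm v^\top\bm\xi)^2(\norm{\bm\xi}^2-n)\bigr]\le
2(\alpha_i+\beta_i)(\Gamma_1+\Gamma_2)
+4\zeta_2\bm v^\top\mb A_i\bm p_i\bm p_i^\top\bm v .
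\]
Apply the inequality $n/x\ge1-(x-n)/n$ to $x=\norm{\bm\xi}^2$. We obtain
\[
\E[n(\bm v^\top\bm y_i)^2\mid\mathcal F]\ge
(\alpha_i+\beta_i)\Bigl(1-\frac{2(\Gamma_1+\Gamma_2)}n\Bigr)
-\frac{4\zeta_2}n\bm v^\top\mb A_i\bm p_i\bm p_i^\top\bm v .
\]
Now sum over $i$, using \eqref{sumU} and
$\sum_i\mb A_i\bm p_i\bm p_i^\top=d^{-1}\Z^\top\Z\X^\top\mb P\diag(1-P_{ii})\mb P\X$.
The matrix inequality of the lemma follows, with
\begin{equation}\label{err}
\mathcal E=\frac2n\norm{\mb U}(\Gamma_1+\Gamma_2)
+\frac8{nd}\norm{\Z}\,\norm{\Z\X^\top\mb P}\,\norm{\mb P\X}.
\end{equation}

(c) \emph{The size of the error.}
Let $\mb Q=\mb P\X\X^\top\mb P-n\mb P$. Since $\mb Q=\mb P\mb Q\mb P$, we have
$\norm{\bm p_i}^2\le P_{ii}(n+\norm{\mb Q})$. Therefore
\[
\Gamma_1\le\frac bN(8+2\norm{\mb Q})+\Bigl|\frac{\Tr\mb H}d-n\Bigr|.
\]
Also
$\norm{\mb Q}\le hn+2\norm{\mb M\mb G^\top\mb P}+\norm{\mb P\mb G\mb G^\top\mb P-n\mb P}$.
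The squared Frobenius norms of the last two matrices have expectations at most
$K^2hn$ and $2K^2n$. So $\norm{\mb Q}$ has $L^2$ norm at most $c(hn+\sqrt n)$.

Next, $\Tr\mb H\sim\chi^2_{dn}$, and $\Tr\mb H/q$ has mean $\max(d,n)$. By
\eqref{gauss}, $(\norm{\mb H}-\max(d,n))_+$ has $L^2$ norm at most $c\sqrt{dn}$.
Altogether, $\Gamma_1+\Gamma_2$ has $L^2$ norm at most
$c(hn/N+\sqrt{n/N})=cn\delta$. The $L^2$ norm of $\norm{\mb U}$ is at most
$c(N+n+hn)$. Hence the first term of \eqref{err} has expectation at most
$c\,\epsilon(h)$.

The $L^4$ norms of $\norm{\Z}$ and $\norm{\mb P\X}$ are at most $c\sqrt{N+n}$ and
$c\sqrt{(1+h)n}$. By independence,
$\E\norm{\Z\X^\top\mb P}^2\le d\,\E\Tr(\mb P\X\X^\top)\le dK(1+h)n$. By H\"older's
inequality, the second term of \eqref{err} has expectation at most
$c(1+h)(1+\sqrt{n/N})$. This is at most $c\,\epsilon(h)$, because
$\epsilon(h)\ge h+\sqrt{N/n}+(1+h)\sqrt{n/N}\ge1$.
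\end{proof}

\subsection{Combining the two inequalities}

It is classical that integrable variables with $\E[\Phi\mid\Phi']=\Phi'$ and
$\E[\Phi'\mid\Phi]=\Phi$ are equal. We use a quantitative form of that argument.

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
The sum of the $k$ largest eigenvalues is a convex and monotone function of a
symmetric matrix. By Jensen's inequality and the two lemmas,
\[
\E[\Phi\mid\mathcal G]\ge\Phi',\qquad
\E[\Phi'\mid\mathcal F]\ge\Phi-k\mathcal E .
\]
For each real $s$ we have $\{\Phi'>s\}\in\mathcal G$ and
$\{\Phi>s\}\in\mathcal F$. Consequently
\[
\E\bigl[(\Phi-\Phi')(1_{\Phi>s}-1_{\Phi'>s})\bigr]\le k\E\mathcal E .
\]
The integrand is nonnegative, and it equals $|\Phi-\Phi'|$ when $s$ lies strictly
between $\Phi$ and $\Phi'$. Integrate over $s\in[z-R-t,\,z+R+t]$. On the event
$\{|\Phi-\Phi'|\ge t,\ |\Phi-z|\le R\}$, the integral of the integrand is at least
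$t^2$. So this event has probability at most $2(R+t)k\E\mathcal E/t^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We use the representation of Example~\ref{ex} and write $\lambda=\lambda_1(\W)$.
Let $(\mu,\sigma)$ stand for $(\mu_0,\sigma_0)$ in case (1) of the theorem and
for $(\mu_1,\sigma_1)$ in case (2). In case (2) we may assume $\theta>1$, and we
put
\[
r=1/\theta,\qquad\gamma=1-r^2 .
\]
Since $\gamma\ge\min(\theta-1,1)/2$, we then have $m\gamma^3\to\infty$.

\subsection{The Wishart matrix above the critical window}

In case (1), the limit of $\lambda$ is given by Proposition~\ref{prop:bv}. In case
(2), asymptotic normality is well known under additional conditions on the spike
and the dimensions \cite{paul,mnt}; see also \cite[Remark~1.3]{bv1}. We need it
without such conditions, so we include a proof.

\begin{lemma}\label{lem:wishart}
In case (2), $(\lambda-\mu_1)/\sigma_1\tod\mathrm N(0,1)$.
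\end{lemma}

\begin{proof}
We may take $\sqrt\lambda=\norm{\diag(\sqrt\ell,1,\dots,1)\mb G}$. We bound this
from above in expectation, and from below by a linear statistic.

(a) \emph{The upper bound.}
We follow Gordon's comparison argument; see \cite{ds}. We have
$\sqrt\lambda=\max\bm a^\top\mb G\bm v$, where $\bm v$ is a unit vector and
$\bm a=\diag(\sqrt\ell,1,\dots,1)\bm u$ for a unit vector $\bm u$ with first
coordinate $t\ge0$. Compare with the process
$\norm{\bm a}\bm g^\top\bm v+\tilde{\bm g}^\top\bm a$, where $\bm g$ and
$\tilde{\bm g}$ are independent standard normal vectors. The variance of its
increment between $(\bm a,\bm v)$ and $(\bm a',\bm v')$ exceeds that of
$\bm a^\top\mb G\bm v$ by
\[
(\norm{\bm a}-\norm{\bm a'})^2
+2(\norm{\bm a}\norm{\bm a'}-\bm a^\top\bm a')(1-\bm v^\top\bm v')\ge0 .
\]
The Sudakov--Fernique inequality gives
\begin{equation}\label{SF}
\E\sqrt\lambda\le\E\max_{0\le t\le1}
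\bigl(\alpha\chi_n+\beta\chi_{N-1}+\sqrt\ell\,tg\bigr),\qquad
\alpha=\sqrt{1+ht^2},\quad\beta=\sqrt{1-t^2},
\end{equation}
with $g\sim\mathrm N(0,1)$. Let $t_*=(\gamma nh/(nh+N))^{1/2}\in(0,1)$. The values
of $\alpha$ and $\beta$ at $t_*$ are $\alpha_*=\ell\sqrt{n/\mu_1}$ and
$\beta_*=(\ell/h)\sqrt{N/\mu_1}$, and $t_*^2/\alpha_*^2=\gamma/\ell$. Put
$D=((\alpha-\alpha_*)^2+h(\beta-\beta_*)^2)^{1/2}$. From
$\alpha^2+h\beta^2=\ell$ we get
\[
\alpha\sqrt n+\beta\sqrt N=\sqrt{\mu_1}\,\bigl(1-D^2/(2\ell)\bigr).
\]
Since $\alpha\le\alpha_*\max(1,t/t_*)$, $\beta+\beta_*\le2$ and $\alpha_*\ge1$,
\[
|\alpha-\alpha_*|=\frac{h|t^2-t_*^2|}{\alpha+\alpha_*}
\ge\frac{ht_*}{2\alpha_*}|t-t_*|,\qquad
|\beta-\beta_*|=\frac{|t^2-t_*^2|}{\beta+\beta_*}
\ge\frac{t_*}{2\alpha_*}|t-t_*| .
\]
Hence $D^2\ge h\gamma(t-t_*)^2/4$. Let $\xi=\chi_n-\sqrt n$,
$\xi'=\chi_{N-1}-\sqrt N$ and
$R=|\xi|+h^{-1/2}|\xi'|+2\sqrt{\ell/(h\gamma)}\,|g|$. The function maximized in
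\eqref{SF} is at most
\[
\sqrt{\mu_1}+(\alpha_*\xi+\beta_*\xi'+\sqrt\ell\,t_*g)
+\Bigl(DR-\frac{\sqrt{\mu_1}}{2\ell}D^2\Bigr).
\]
The first bracket has nonpositive mean. The second is at most
$\ell R^2/(2\sqrt{\mu_1})$, and $\E R^2\le c\ell/(h\gamma)$. Since
$\ell/(h\sqrt n)=n^{-1/2}+rN^{-1/2}\le2m^{-1/2}$, we conclude that
\begin{equation}\label{mean}
\sqrt{\mu_1}\,(\E\sqrt\lambda-\sqrt{\mu_1})\le\frac{c\ell^2}{h\gamma}
\le\frac{c\,\sigma_1}{\sqrt{m\gamma^3}}=o(\sigma_1).
\end{equation}

(b) \emph{The lower bound.}
By Householder bidiagonalization \cite[(1.2)]{bv1}, $\sqrt\lambda$ is the norm of
a lower bidiagonal matrix with independent entries. Its diagonal is
$\sqrt\ell\chi_n,\chi_{n-1},\dots$ and its subdiagonal is
$\chi_{N-1},\chi_{N-2},\dots$. Let $J=m-1$, and let $\mb B$ be its upper left
$(J+1)\times J$ corner, indexed from $0$. Let $\bar{\mb B}$ be the bidiagonal
matrix of the same size with diagonal $\sqrt{\ell n},\sqrt n,\dots,\sqrt n$ and
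constant subdiagonal $\sqrt N$. Take the unit vector $\bm v$ with $v_j=v_0r^j$
$(0\le j<J)$, so that $v_0^2=\gamma/(1-r^{2J})\sim\gamma$. Put
\[
\bar s=\norm{\bar{\mb B}\bm v},\qquad
\mathcal L=(\bar{\mb B}\bm v)^\top(\mb B-\bar{\mb B})\bm v .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{test}
\bar s(\sqrt\lambda-\bar s)-\mathcal L\ge0 .
\end{equation}
Using $hn=\sqrt{Nn}/r$ and $\mu_1=N+n+\sqrt{Nn}(r+1/r)$, we compute
\[
\bar s^2=N+n+hnv_0^2+2\sqrt{Nn}\,r(1-v_{J-1}^2)=\mu_1-\sqrt{Nn}\,v_0^2r^{2J-1}.
\]
As $\ell\sqrt n=\sqrt n+\theta\sqrt N\ge\sqrt n+\sqrt N$ and $r^2\le e^{-\gamma}$,
\begin{equation}\label{sbar}
0\le(\mu_1-\bar s^2)/\sigma_1\le c\sqrt{m\gamma}\,e^{-(J-1)\gamma}\to0 .
\end{equation}

Write $\xi_{2j}=\chi_{n-j}-\sqrt n$ and $\xi_{2j-1}=\chi_{N-j}-\sqrt N$ for the
independent chi variables of $\mb B$ so shifted. The identity
$\sqrt N+r\sqrt n=r\ell\sqrt n$ gives
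$(\bar{\mb B}\bm v)_j=v_0\ell\sqrt n\,r^j$ for $1\le j<J$. It follows that
\[
\frac{2\mathcal L}{\sigma_1}=\frac{v_0^2}\gamma\sqrt{2\gamma}
\sum_{i=0}^{2J-1}\omega_ir^i\xi_i ,
\]
where $\omega_i=1$ for $i<2J-1$ and $0<\omega_{2J-1}\le1$. From
$\sqrt{k-1}\le\E\chi_k\le\sqrt k$ we have $|\E\xi_i|\le(i+1)/\sqrt m$. Thus
$|\E\mathcal L|/\sigma_1\le c(m\gamma^3)^{-1/2}\to0$. The terms with $i\ge m$
contribute variance $O(r^{2m})=o(1)$. The terms with $i<m$ have at least $m/2$
degrees of freedom. As $k\to\infty$, $\chi_k-\E\chi_k$ converges to
$\mathrm N(0,1/2)$ together with its second moment. So these $\xi_i-\E\xi_i$ can be
coupled, independently for different $i$, to $\mathrm N(0,1/2)$ variables with
$L^2$ errors tending to $0$ uniformly. Since $\gamma\sum_{i<m}r^{2i}\to1$, we get
$2\mathcal L/\sigma_1\tod\mathrm N(0,1)$.

(c) \emph{Conclusion.}
By \eqref{mean}, \eqref{sbar} and $\E\mathcal L=o(\sigma_1)$, the nonnegative
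variable in \eqref{test} has expectation $o(\sigma_1)$. Hence
$\bar s(\sqrt\lambda-\bar s)=\mathcal L+o_P(\sigma_1)$. Since
$\sigma_1/\mu_1\le\sqrt{2/n}$,
\[
\lambda-\bar s^2=2\bar s(\sqrt\lambda-\bar s)+(\sqrt\lambda-\bar s)^2
=2\mathcal L+o_P(\sigma_1).
\]
Together with \eqref{sbar}, this proves the lemma.
\end{proof}

\subsection{Weak equi-correlation}

\begin{lemma}\label{lem:weak}
Suppose that we are in case (1), or in case (2) with $\sqrt n\rho\to0$. Then
$n\lambda_1(\C)-\lambda$ and $\Lambda-\lambda$ are both $o_P(\sigma)$.
\end{lemma}

\begin{proof}
Here $\delta=(1+\theta)/\sqrt{Nn}\to0$. We first check that
$\epsilon(h)=o(\sigma)$. In case (1), eventually $\theta\le2$, and
\begin{equation}\label{epsTW}
\epsilon(h)/\sigma_0\le c\,\kappa^2(N+n)/(Nn)\le c\,m^{-1/3}\qquad(\theta\le2).
\end{equation}
In case (2), $\delta\le2h/N$, so $\epsilon(h)\le2h+2\ell nh/N$ and
\[
\epsilon(h)/\sigma_1\le c\,\gamma^{-1/2}(n^{-1/2}+\theta N^{-1/2}).
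\]
If $\theta\le2$, this is $O((m\gamma)^{-1/2})$. If $\theta>2$, then
$\gamma\ge3/4$, and we use $\theta N^{-1/2}=\sqrt n\rho/(1-\rho)$. Either bound
tends to $0$.

Apply Theorem~\ref{thm:comp} conditionally on $\bm f$, with
$\mb M=\sqrt h\,\bm e\bm f^\top$, $k=1$ and $z=\mu$. The function $\epsilon$ is a
quadratic polynomial with nonnegative coefficients, so
$\E\epsilon(h\norm{\bm f}^2/n)\le3\epsilon(h)$. Thus, for fixed $R,t>0$,
\[
\Prb(|n\lambda_1(\C)-\lambda|\ge t\sigma)\le
\Prb(|\lambda-\mu|>R\sigma)+c\,\frac{R+t}{t^2}\,\frac{\epsilon(h)}\sigma .
\]
By Proposition~\ref{prop:bv} and Lemma~\ref{lem:wishart}, $(\lambda-\mu)/\sigma$
is tight. This proves the first claim.

Let $y=n\lambda_1(\C)$. Both $\mu-N-n$ and $\sigma$ are
$O(\sqrt{Nn}+hn)=O(Nn\delta)$. Hence $y-N-n=O_P(Nn\delta)$ and
$y=O_P(N+n+hn)=o_P(Nn)$. Therefore
\[
\Lambda-y=y\,\frac{y-N-n+1}{Nn-y}=O_P(\epsilon(h))=o_P(\sigma).\qedhere
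\]
\end{proof}

\subsection{Strong equi-correlation}

\begin{lemma}\label{lem:strong}
If $\sqrt n\rho$ is bounded away from $0$, then $\Lambda-\lambda=o_P(\sigma_1)$.
\end{lemma}

\begin{proof}
Put $\eta=(1-\rho)/\sqrt n$. The hypothesis implies
\begin{equation}\label{sizes}
N\sqrt n=O(hn),\qquad \frac\ell h\le1+\frac1{N\rho}=o(\sqrt n),\qquad
\frac N{hn}=O(\eta).
\end{equation}
We shall compare $\lambda_1(\C)$ with $\lambda^*=N\lambda/\Tr\W$.

(a) \emph{The largest eigenvalue of $\W$.}
Let the columns of $\mb O$ be an orthonormal basis of $\bm e^\perp$. Then
$\bm g=\ell^{-1/2}\X^\top\bm e$ and $\Z=\mb O^\top\X$ are independent and standard
normal. Write the top unit eigenvector of $\W$ as $\bm u=u_0\bm e+\mb O\bm u'$
with $u_0\ge0$. The eigenvalue equation reads
\[
(\lambda-\ell\norm{\bm g}^2)u_0=\sqrt\ell\,(\Z\bm g)^\top\bm u',\qquad
(\lambda\mb I-\Z\Z^\top)\bm u'=u_0\sqrt\ell\,\Z\bm g .
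\]
By \eqref{gauss} and \eqref{sizes},
\[
\lambda\ge\ell\norm{\bm g}^2=n+hn(1+o_P(1)),\qquad
\norm{\Z}^2\le n+O_P(N+\sqrt{Nn})=n+o_P(hn).
\]
So $\lambda-\norm{\Z}^2\ge hn/2$ with probability tending to $1$, and on this event
$u_0>0$. Since $\norm{\Z\bm g}^2=O_P(Nn)$, the two equations give
\begin{equation}\label{pert}
\norm{\bm u'}^2=O_P\Bigl(\frac{\ell N}{h^2n}\Bigr)=o_P(1-\rho),\qquad
\lambda-\ell\norm{\bm g}^2=O_P\Bigl(\frac{\ell N}h\Bigr)=o_P(N\sqrt n).
\end{equation}
We have $\Tr\W=\ell\norm{\bm g}^2+\Tr\Z\Z^\top$ with
$\Tr\Z\Z^\top\sim\chi^2_{(N-1)n}$. Hence
\begin{equation}\label{trace}
\lambda-n=hn(1+o_P(1)),\qquad
\Tr\W-\lambda=(N-1)n+o_P(N\sqrt n)=\nu(1+o_P(n^{-1/2})).
\end{equation}
In particular $\Tr\W=(N+h)n(1+o_P(1))$ and $N\lambda-\Tr\W=Nhn(1+o_P(1))$. As
$h/(N+h)=\rho$,
\begin{equation}\label{star}
\lambda^*-1=N\rho(1+o_P(1)),\qquad N-\lambda^*=N(1-\rho)(1+o_P(1)).
\end{equation}

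(b) \emph{The eigenvector is flat.}
The law of $\X$ is invariant under the orthogonal maps of $\R^N$ fixing $\bm e$.
So $\bm\omega=\mb O\bm u'/\norm{\bm u'}$ is uniform on the unit sphere of
$\bm e^\perp$, and $\E\omega_i^4\le3/(N-1)^2$. Let $\norm{\cdot}_4$ be the
$4$-norm on $\R^N$, and let $u_1,\dots,u_N$ be the coordinates of $\bm u$. Since
$1-u_0\le\norm{\bm u'}$, we get
$\norm{\bm u-\bm e}_4=\norm{\bm u'}\,O_P(N^{-1/4})$. Thus, by \eqref{pert},
\begin{equation}\label{flat}
\sum_{i=1}^Nu_i^4=O_P\Bigl(\frac1N\Bigr),\qquad
\sum_{i=1}^N\Bigl(u_i^2-\frac1N\Bigr)^2
\le\norm{\bm u-\bm e}_4^2\norm{\bm u+\bm e}_4^2=o_P\Bigl(\frac{1-\rho}N\Bigr).
\end{equation}

(c) \emph{The lengths of the rows.}
Given $\bm f$, each $d_i=\norm{\bm x_i}^2$ is distributed as
$(a+g)^2+\chi^2_{n-1}$, where $a=\sqrt{h/N}\norm{\bm f}$ and
$g\sim\mathrm N(0,1)$ is independent of $\chi_{n-1}$. Write
\[
d_i=D(1+\xi_i),\qquad D=n+a^2=\frac n{1-\rho}(1+o_P(1)).
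\]
The variable $d_i-D=2ag+(g^2+\chi^2_{n-1}-n)$ has conditional $L^8$ norm at most
$c\sqrt D$, so $\E[\xi_i^8\mid\bm f]\le cD^{-4}$.

Moreover $\E[(1+\xi_i)^{-4}\mid\bm f]\le c$ for $n\ge10$. If $a^2\le n$, this
follows from $\E\chi_{n-1}^{-8}\le cn^{-4}$. If $a^2>n$, then $d_i\ge D/8$ unless
$g<-a/2$, and that event contributes at most
$(2a^2)^4e^{-a^2/8}\E\chi_{n-1}^{-8}\le c$. It follows that
$\sum_i\xi_i^2=O_P(N/D)$ and $\sum_i\xi_i^4/(1+\xi_i)^2=O_P(N/D^2)$. By
\eqref{flat} and the Cauchy--Schwarz inequality,
\begin{equation}\label{sums}
\sum_iu_i^2\xi_i=o_P(1),\qquad
\sum_i\Bigl(u_i^2-\frac1N\Bigr)\xi_i=o_P(\eta),\qquad
\sum_i\frac{u_i^2\xi_i^2}{1+\xi_i}=O_P\Bigl(\frac1D\Bigr).
\end{equation}

(d) \emph{The second eigenvalue of $\C$.}
Let $\bm\Pi$ be the orthogonal projection onto $\bm f^\perp$. The matrix $\C$ is
the Gram matrix of the vectors $\bm\Pi\bm y_i$ plus a matrix of rank at most one.
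Since $\norm{\bm\Pi\bm y_i}\le1$, we have $\lambda_2(\C)\le\lambda_1(\C_0)$, where
$\C_0$ is the Gram matrix of the unit vectors
$\bm\Pi\bm x_i/\norm{\bm\Pi\bm x_i}$. Given $\bm f$, the $\bm\Pi\bm x_i$ are
independent standard normal vectors in dimension $n-1$. By Lemma~\ref{lem:upper},
Jensen's inequality and \eqref{gauss},
\[
\E\lambda_1(\C_0)\le\frac{(\sqrt N+\sqrt{n-1})^2+1}{n-1}=1+o(N/\sqrt n).
\]
As $\lambda_1(\C_0)\ge1$, Markov's inequality gives
$\lambda_2(\C)\le1+o_P(N\rho)$.

(e) \emph{An approximate eigenvector of $\C$.}
Let $S=\sum_iu_i^2d_i$, and let $\bm z$ be the unit vector with
$z_i=u_i\sqrt{d_i/S}$. Then $(\C\bm z)_i=\lambda u_i/\sqrt{d_iS}$. By
\eqref{sums},
\[
q:=\bm z^\top\C\bm z=\lambda/S=\lambda^*(1+o_P(\eta)).
\]
Put $s=\sum_iu_i^2\xi_i$. From $(1+\xi)^{-1}=1-\xi+\xi^2/(1+\xi)$ and
\eqref{sums},
\[
0\le\frac{\norm{\C\bm z}^2}{q^2}-1=S\sum_i\frac{u_i^2}{d_i}-1
=-s^2+(1+s)\sum_i\frac{u_i^2\xi_i^2}{1+\xi_i}\le O_P\Bigl(\frac1D\Bigr).
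\]
By \eqref{star} and \eqref{sizes}, $q-1=N\rho(1+o_P(1))$. So by (d),
$q-\lambda_2(\C)\ge N\rho/2$ with probability tending to $1$. The matrix
$(\C-\lambda_1(\C)\mb I)(\C-\lambda_2(\C)\mb I)$ is positive semidefinite, which
gives Temple's inequality
$(\lambda_1(\C)-q)(q-\lambda_2(\C))\le\norm{\C\bm z}^2-q^2$. Therefore
\[
0\le\frac{\lambda_1(\C)-q}q\le
O_P\Bigl(\frac{1-\rho}n\cdot\frac{1+N\rho}{N\rho}\Bigr)=o_P(\eta).
\]

We have shown $\lambda_1(\C)=\lambda^*(1+o_P(\eta))$. By $\lambda^*\le N$ and
\eqref{star}, also $N-\lambda_1(\C)=(N-\lambda^*)(1+o_P(n^{-1/2}))$. With
\eqref{trace},
\[
\Lambda=\frac{\nu\lambda}{\Tr\W-\lambda}(1+o_P(n^{-1/2}))
=\lambda(1+o_P(n^{-1/2}))=\lambda+o_P(\ell\sqrt n).
\]
Finally $\theta\to\infty$, so $\sigma_1\sim\ell\sqrt{2n}$.
\end{proof}

\subsection{Completion of the proof}

Assertion (1) follows from Proposition~\ref{prop:bv} and Lemma~\ref{lem:weak}.
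Every subsequence has a further subsequence on which $\sqrt n\rho$ either tends
to $0$ or is bounded away from $0$. So Lemmas~\ref{lem:weak} and \ref{lem:strong}
show that, in both cases of the theorem,
\begin{equation}\label{key}
\Lambda-\lambda=o_P(\sigma).
\end{equation}
In case (2), Lemma~\ref{lem:wishart} now gives
$(\Lambda-\mu_1)/\sigma_1\tod\mathrm N(0,1)$. Since
$\lambda_1(\C)=N\Lambda/(\Lambda+\nu)$,
\[
\frac{\lambda_1(\C)-\tau}\varsigma
=\frac{\Lambda-\mu_1}{\sigma_1}\cdot\frac{\mu_1+\nu}{\Lambda+\nu}.
\]
The last factor tends to $1$ in probability, because $\sigma_1/\mu_1\to0$. This
proves assertion (2).\qed

\section{Proof of Corollary~\ref{cor}}\label{sec:cor}

(1) If the assertion fails, then the supremum over $x$ stays away from $0$ along
some sequence $(N,T,\rho)$ with $m\to\infty$. Pass to a subsequence on which
$\kappa(1-\theta)$ converges in $[-\infty,\infty]$. By Proposition~\ref{prop:bv},
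Lemma~\ref{lem:wishart} and \eqref{key}, the variables $(\Lambda-\mu)/\sigma$ and
$(\lambda-\mu)/\sigma$ have the same continuous limiting distribution. Their
distribution functions then converge to it uniformly, a contradiction.

(2) Here $\theta\to\infty$, so Theorem~\ref{thm:main}(2) applies. Put
$x=\mu_1/\nu$ and $x_0=\ell/(N-1)$. From $N/(hn)=o(n^{-1/2})$ we get
$x=x_0(1+o(n^{-1/2}))$ and $\sigma_1/\mu_1\sim\sqrt{2/n}$. Also
\[
\frac{Nx_0}{1+x_0}=1+(N-1)\rho\sim N\rho,\qquad
\frac1{1+x_0}=\frac{(N-1)(1-\rho)}N .
\]
Consequently
\[
\varsigma=\frac{Nx}{(1+x)^2}\,\frac{\sigma_1}{\mu_1}\sim N\rho(1-\rho)\sqrt{\frac2T},
\qquad
\tau-1-(N-1)\rho=\frac{N(x-x_0)}{(1+x)(1+x_0)}=o(\varsigma),
\]
and the assertion follows.\qed

\section{Proof of Theorem~\ref{thm:factor}}\label{sec:pffactor}

\subsection{The matrix $\W$ with nonnormal factors}

For $j\le k$, let
$\Psi_j(\X)=\sum_{i\le j}(\lambda_i(\X\X^\top)-\mu_0)/\sigma_0$. Let $H_{\bm w}$
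be the joint distribution function of
$(\sum_{i\le j}\mathcal A_i(\bm w))_{j\le k}$. We claim that, for $\X$ in
\eqref{model},
\begin{equation}\label{Psi}
(\Psi_j(\X))_{j\le k}\tod H_{\bm w}.
\end{equation}

Fix $\bm z\in\R^k$. For $\bm s\in\R^K$, let $\mb D(\bm s)$ be the $N\times n$
matrix whose first $K$ diagonal entries are $s_1,\dots,s_K$ and whose other
entries vanish. Put
\[
p(\bm s)=\Prb\bigl(\Psi_j(\mb D(\bm s)+\mb G)\le z_j\text{ for all }j\le k\bigr).
\]
Each $\Psi_j$ is convex and is invariant under orthogonal maps on either side.
Marginals of log-concave functions are log-concave \cite{prekopa}, so $p$ is
log-concave. It is even in each $s_j$, as one sees by changing the sign of a row.
Hence $p$ is nonincreasing in each $s_j\ge0$. By the invariance of $\mb G$, the
distribution function of $(\Psi_j(\X))_j$ at $\bm z$ is $\E p(\bm s)$, where now
$s_1\ge\dots\ge s_K$ are the largest singular values of $\mb L\mb F$.

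By Assumption~\ref{ass}(b), $s_j^2=n\lambda_j(\mb L^\top\mb L)(1+o_P(1/\kappa))$.
Since $\lambda_j(\mb L^\top\mb L)\sqrt{n/N}$ is bounded,
\begin{equation}\label{sing}
\kappa(1-s_j^2/\sqrt{Nn})\to w_j\quad\text{in probability}.
\end{equation}
For $\eta>0$, put $w_j^-=\min(w_j-\eta,1/\eta)$ and $w_j^+=w_j+\eta$. Consider two
models with standard normal $\mb F$, whose loading matrices have squared singular
values $\sqrt{N/n}\,(1-w_j^\pm/\kappa)$. This value is read as $0$ if
$w_j^+=\infty$. The corresponding vectors $\bm s^\pm$ satisfy \eqref{sing} with
limits $w_j^\pm$. So $s_j^+\le s_j\le s_j^-$ for all $j$, with probability tending
to $1$. Proposition~\ref{prop:bv} applies to these two models. By the monotonicity
of $p$,
\begin{equation}\label{squeeze}
H_{\bm w^-}(\bm z)\le\liminf\E p(\bm s)\le\limsup\E p(\bm s)\le H_{\bm w^+}(\bm z)
\end{equation}
whenever $\bm z$ is a continuity point of both $H_{\bm w^\pm}$.

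Take $\eta=1/l$ with $l=1,2,\dots$. For each $l$, choose $N=n\ge l$ so large that
the laws of $(\Psi_j)_j$ in the two normal models are within Prokhorov distance
$1/l$ of $H_{\bm w^\pm}$. Along this diagonal sequence,
Proposition~\ref{prop:bv} gives the limit $H_{\bm w}$. Hence
$H_{\bm w^\pm}\to H_{\bm w}$ weakly as $l\to\infty$. The common continuity points
of these countably many distribution functions are dense. Letting $l\to\infty$ in
\eqref{squeeze} at such points proves \eqref{Psi}.

\subsection{Passage to the sample correlation matrix}

By \eqref{sing}, the event $\norm{\mb L\mb F}^2\le2\sqrt{Nn}$ has probability
tending to $1$. On this event, apply Theorem~\ref{thm:comp} conditionally on
$\mb F$, with $\mb M=\mb L\mb F$ and $h=2\sqrt{N/n}$. By \eqref{epsTW},
$\epsilon(h)=o(\sigma_0)$. By \eqref{Psi}, each $\Psi_j(\X)$ is tight. Therefore
\[
\sum_{i\le j}\bigl(n\lambda_i(\C)-\lambda_i(\W)\bigr)=o_P(\sigma_0)\qquad(j\le k).
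\]
Combining this with \eqref{Psi} and taking differences in $j$ proves
Theorem~\ref{thm:factor}.\qed

\end{document}
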